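\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathsf m}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A joint large deviation theorem for random sesquilinear forms\\ with an application to spiked population models}
\author{Claude}
\date{Autonomous unpublished manuscript}

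\begin{document}
\maketitle

\begin{abstract}
We strengthen the joint central limit theorem of Wang, Su and Yao for several random sesquilinear forms to a large deviation theorem of Cram\'er's type. For $n\times n$ matrices of bounded spectral norm, we determine the probability of a regular set at distance $r$ from the origin with the optimal relative error $O((1+r)/\sqrt n)$. This holds in the full range $r\le c\sqrt n$ for a class of entries that contains all bounded laws, and for $r\le cn^{1/4}$ for all sub-Gaussian entries. The entries may be skewed, and nothing is assumed about the diagonals or the absolute row sums of the matrices. Examples show that the cumulant series can diverge beyond $n^{1/4}$ even for bounded entries, and that sub-Gaussian tails alone do not give the full range. As an application, we obtain the conditional upper tail of the largest sample eigenvalue in a spiked population model.
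\end{abstract}

\section{Introduction}

We study how far into the tails the joint limit theory of random sesquilinear forms remains accurate. Let $(x_i,y_i)$, $1\le i\le n$, be independent centered random vectors in $\C^K\times\C^K$, and put $X(l)=(x_{l1},\dots,x_{ln})^T$ and $Y(l)=(y_{l1},\dots,y_{ln})^T$. Given $n\times n$ matrices $A_1,\dots,A_k$, consider
\begin{equation}\label{forms}
U^{(j)}(l)=\frac1{\sqrt n}\big[X(l)^*A_jY(l)-\E X(l)^*A_jY(l)\big],\qquad 1\le j\le k,\quad 1\le l\le K.
\end{equation}
Extending a result of Bai and Yao \cite{BY}, Wang, Su and Yao \cite[Theorems 2.1 and 2.3]{WSY} showed that these forms are jointly asymptotically Gaussian. They assume i.i.d.\ vectors with four moments, and Hermitian matrices with convergent normalized traces. Some restriction on the spectral norms must also be understood, as $A_1=\sqrt n\,e_1e_1^T$ shows; in this introduction we take the norms bounded. Their theorem gives no rate, and it does not determine small probabilities.

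When $k=K=1$, $X=Y$ and $A_1=I$, the form is a sum of independent variables. Cram\'er's theorem then gives its tail at $r$ standard deviations with relative error $O((1+r)/\sqrt n)$, for $r\le c\sqrt n$. See \cite[Chapter VIII]{Pe}, and \cite{vB} for sums of vectors. The normal tail itself is accurate only for $r=o(n^{1/6})$.

For general quadratic forms, central limit theorems and absolute error bounds are found in \cite{dJ,GT,DE,PS}, and the possible limit laws are described in \cite{BDMM,HMP}. Less is known about relative errors. The bound of Saulis and Statulevi\v cius \cite[Theorem 5.1]{SS} involves the largest absolute row sum of the matrix, which can be $\sqrt n$ times its spectral norm. The closest result we know in terms of the spectral norm is due to Fang and Koike \cite[Theorem 3.4]{FK}. For one standardized real form $W=X^TFX$ with zero diagonal and bounded entries, they prove
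\begin{equation}\label{FK}
\Big|\frac{\PP(W>r)}{1-\Phi(r)}-1\Big|\le C(1+r)\big(|\log\|F\||+r^2\big)\|F\|,\qquad 0\le r\le\|F\|^{-1/3}.
\end{equation}
For $\|F\|\asymp n^{-1/2}$ this stops at $n^{1/6}$. Their result for sub-Gaussian entries \cite[Theorem 3.3]{FK} stops at about $n^{1/10}$.

In this paper we prove Cram\'er's theorem for the whole family \eqref{forms}, with the same error as for independent sums. The range is $r\le c\sqrt n$ for bounded entries and many unbounded ones, and $r\le cn^{1/4}$ for all sub-Gaussian entries. In particular, the logarithm in \eqref{FK} can be removed. The usual route through cumulant bounds is not available in the full range, because skewed entries can produce zeros of the Laplace transform at distance $n^{1/4}$ from the origin.

Besides exponential tilting and smoothing in the manner of Cram\'er and Stone \cite{St}, the proof uses three known ideas. The first is to represent a complex weight on $\R^d$ by a probability measure on $\C^d$ \cite{Sa,We}. We do this one observation at a time, and arrange that the resulting measure is log-concave. The second is a reordering that controls triangular truncation \cite{OZ}. The third is the decomposition of a Gibbs measure into a log-concave mixture of product measures \cite{BB}.

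Section \ref{main} presents the main result, and Section \ref{appl} applies it to the spiked population model. The remaining proofs are in Section \ref{proofs}, and three technical lemmas are in the Appendix.

\section{Main result: large deviation theorem for random sesquilinear forms}\label{main}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The product $z^Tw$ is bilinear, also for complex vectors.

Let $\xi_i\in\R^d$, $d=4K$, list the real and imaginary parts of $(x_i,y_i)$. Let $\mu_i$ be its law, and let $\xi=(\xi_1,\dots,\xi_n)$. Let $U\in\R^{2kK}$ list the real and imaginary parts of the forms \eqref{forms}. The $\xi_i$ need not be identically distributed, and the $A_j$ need not be Hermitian. Fix $b\ge1$ and assume:
\begin{itemize}
\item[(A1)] $\E\exp(|\xi_i|^2/b)\le2$ for all $i$.
\item[(A2)] $\|A_j\|_F^2\le bn$ for all $j$, and $W=\Gamma U\in\R^q$ for a real matrix $\Gamma$ with $\|\Gamma\|\le b$ and $\Cov W=I_q$.
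\end{itemize}
For real $X=Y$ and $A_1=I$, (A1) is exactly Cram\'er's condition. The matrix $\Gamma$ standardizes the forms and discards degenerate directions. For the full range we use one more condition, a version of the semi-log-concavity of \cite{ES}:
\begin{itemize}
\item[(A3)] For all $i$, $h\in\R^d$ and $0\le u\le1/b$, the probability measure proportional to $e^{h^Tx-u|x|^2}\mu_i(dx)$ has covariance at most $bI$.
\end{itemize}
For a suitable $b$, (A3) holds for every bounded law and for every sum of a Gaussian vector and an independent bounded vector. By the Brascamp--Lieb inequality, it also holds for every strongly log-concave law on a subspace. Put
\[
\Delta=\frac{\sqrt n}{\max_j\|A_j\|},\qquad \Lambda(\theta)=\log\E e^{\theta^TW},\qquad \Lambda^*(w)=\sup_{\theta\in\R^q}\{\theta^Tw-\Lambda(\theta)\},
\]
and define the measure $\mm(dw)=(2\pi)^{-q/2}e^{-\Lambda^*(w)}\,dw$. Let $\gamma$ be the standard Gaussian measure on $\R^q$, with density $\varphi$.

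A nonempty Borel set $B\subset\R^q$ is \emph{$\kappa$-regular} if $B$ or its complement is convex, and
\[
\vol\{w\in B:|w-x|\le s\}\ge\kappa s^q\qquad\text{for all }x\in B,\ 0<s\le1.
\]
Half-spaces, translated orthants, unit balls and all complements of convex Borel sets are regular, with $\kappa$ depending only on $q$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $K,k,b,\kappa$.

\begin{theorem}\label{thm}
Assume (A1) and (A2). Let $\rho=\Delta$ if (A3) holds, and $\rho=\sqrt\Delta$ otherwise. If $\Delta\ge C$, then every $\kappa$-regular set $B$ with $r=\dist(0,B)\le c\rho$ satisfies
\begin{equation}\label{ld}
\PP(W\in B)=\frac1{(2\pi)^{q/2}}\int_Be^{-\Lambda^*(w)}\,dw\ \Big(1+O\Big(\frac{1+r}\Delta\Big)\Big)
\end{equation}
and
\begin{equation}\label{gauss}
\Big|\log\frac{\PP(W\in B)}{\gamma(B)}\Big|\le C\,\frac{1+r^3}\Delta.
\end{equation}
If $q=1$ and $0\le r\le c\rho$, then
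\begin{equation}\label{one}
\PP(W>r)=(1-\Phi(r))\,e^{r^2/2-\Lambda^*(r)}\Big(1+O\Big(\frac{1+r}\Delta\Big)\Big).
\end{equation}
\end{theorem}

\begin{remark}
The error in \eqref{ld} is optimal throughout the range. Take $A_1=I$ and real $x_i=y_i$ with an asymmetric two-point law, so that $W$ lies on a lattice of span $\asymp n^{-1/2}$. For consecutive lattice points $0\le r<r'\le c\sqrt n$ we have $\PP(W>r)=\PP(W\ge r')$. But $\mm((r,\infty))/\mm([r',\infty))-1$ is of order $(1+r)/\sqrt n$.
\end{remark}

The proof rests on an estimate for the complex Laplace transform.

\begin{theorem}\label{laplace}
Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\R^d$ satisfying (A1). For a complex symmetric $nd\times nd$ matrix $H$ and $\ell\in\C^{nd}$, put
\[
F=\ell^T\xi+\tfrac12(\xi^TH\xi-\E\xi^TH\xi),\qquad \eps=\|H\|,\qquad\sigma=\|H\|_F.
\]
There are $c,C>0$, depending only on $d$ and $b$, such that for $\eps\le c$
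\[
\E e^F=e^{\frac12\E F^2+\alpha}(1+\alpha'),\qquad|\alpha|\le C(\eps\sigma^2+|\ell|^2),\qquad|\alpha'|\le e^{C(\eps^2\sigma^2+|\ell|^2)}-1.
\]
In particular,
\begin{equation}\label{lap}
\big|e^{-\frac12\E F^2}\,\E e^F-1\big|\le e^{C(\eps\sigma^2+|\ell|^2)}-1.
\end{equation}
\end{theorem}

For $z\in\C^q$, the variable $z^TW$ has this form with $\ell=0$ and a matrix $H(z)$. The matrix is linear in $z$, real for real $z$, and satisfies
\begin{equation}\label{Hz}
\|H(z)\|\le C|z|/\Delta,\qquad\|H(z)\|_F\le C|z|.
\end{equation}
Therefore
\begin{equation}\label{lapW}
\big|e^{-z^Tz/2}\,\E e^{z^TW}-1\big|\le e^{C|z|^3/\Delta}-1\quad(|z|\le c\Delta),\qquad\E e^{z^TW}\ne0\quad(|z|\le c\sqrt\Delta).
\end{equation}
Let $\PP_\theta$ be the measure with density $e^{\theta^TW-\Lambda(\theta)}$ with respect to $\PP$. Let $\phi_\theta$ be the characteristic function of $W-\E_\theta W$ under $\PP_\theta$.

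\begin{proposition}\label{tilt}
Under the assumptions of Theorem \ref{thm}, there is a constant $a>0$ such that, for all real $\theta$ with $|\theta|\le a\rho$,
\begin{equation}\label{P}
\|\nabla^2\Lambda(\theta)-I\|+\int_{|t|\le a\Delta}\big|\phi_\theta(t)-e^{-|t|^2/2}\big|\,dt\le C\,\frac{1+|\theta|}\Delta.
\end{equation}
\end{proposition}

These two results are proved in Sections \ref{s41} and \ref{s42}.

\begin{proof}[Proof of Theorem \ref{thm}]
Decrease $a$ so that the right side of \eqref{P} is at most $1/10$, and put $\rho_0=a\rho/4$.

\emph{Step 1: the function $\Lambda^*$.} For $|w|\le2\rho_0$, the map $\theta\mapsto\theta+w-\nabla\Lambda(\theta)$ is a contraction of the ball $|\theta|\le2|w|$. Its fixed point solves $\nabla\Lambda(\theta)=w$. By convexity, $\Lambda^*(w)=\theta^Tw-\Lambda(\theta)$, $\nabla\Lambda^*(w)=\theta$ and $\nabla^2\Lambda^*(w)=(\nabla^2\Lambda(\theta))^{-1}$. Thus, for $|w|\le2\rho_0$,
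\begin{equation}\label{star}
\|\nabla^2\Lambda^*(w)-I\|\le\min\Big(\frac19,\,C\frac{1+|w|}\Delta\Big),\qquad\frac49|w|^2\le\Lambda^*(w)\le\frac59|w|^2.
\end{equation}
Convexity gives $\Lambda^*(w)\ge\frac49\rho_0|w|$ for $|w|\ge\rho_0$. Together with Chernoff's bound for the coordinates of $W$, this shows that $\mm$, $\gamma$ and the law of $W$ all give mass at most $Ce^{-c'\rho^2}$ to $\{|w|>\rho_0\}$.

Put $\omega=e^{-(r+2)^2}$. By regularity at a point of $B$ of norm at most $r+1$, both $\mm(B)$ and $\gamma(B)$ are at least $\omega/C$. Since $\rho^2\ge\Delta$ and $r\le c\rho$ with $c$ small, the three masses of $\{|w|>\rho_0\}$ are $O(\omega/\Delta)$. They can therefore be ignored.

\emph{Step 2: small convex sets.} Let $|x|\le\rho_0$ and $s=s(x)=1/(1+|x|)$. We claim that every convex Borel set $D\subset\{w:|w-x|\le s\}$ satisfies
\begin{equation}\label{local}
|\PP(W\in D)-\mm(D)|\le C\Delta^{-1}s^{q-1}e^{-\Lambda^*(x)}.
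\end{equation}
Put $\theta=\nabla\Lambda^*(x)$, $Y=W-x$ and $g(y)=e^{-\theta^Ty}\mathbf 1_D(x+y)$. Then $0\le g\le e^2$. By the definition of $\PP_\theta$ and by \eqref{star},
\[
e^{\Lambda^*(x)}\PP(W\in D)=\E_\theta g(Y),\qquad e^{\Lambda^*(x)}\mm(D)=\int g\varphi+O(s^{q-1}/\Delta).
\]

Let $T=a\Delta$. Take an independent vector $V$ with all moments finite, whose density is bounded below on the unit ball and whose characteristic function vanishes outside it. By Fourier inversion and \eqref{P}, the density of $Y+V/T$ under $\PP_\theta$ differs from $\varphi$ by at most $C/(s\Delta)$ everywhere. Hence $\E_\theta g(Y+V/T)=\int g\varphi+O(s^{q-1}/\Delta)$.

That density is also bounded, so $\PP_\theta(|Y-y|\le1/T)\le CT^{-q}$ for all $y$. Integrating in $y$ shows that $\PP_\theta(Y\in E)$ is at most $C$ times the volume of the $1/T$-neighbourhood of $E$. Now
\[
|g(y+v)-g(y)|\le C|\theta||v|\,\mathbf 1_D(x+y)+C\,\mathbf 1\{\dist(x+y,\partial D)\le|v|\}.
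\]
By convexity, the $u$-neighbourhood of $\partial D$ has volume at most $Cu(s+u)^{q-1}$. Since $1/T\le Cs$ and $|\theta|s\le2$, we obtain $\E_\theta|g(Y+V/T)-g(Y)|\le Cs^{q-1}/\Delta$. This proves \eqref{local}.

\emph{Step 3: summation.} Divide each unit lattice cube into congruent cubes $J$ whose diameter lies between $s(w)/C$ and $s(w)$ for all $w\in J$. Let $B'=B\cap\{|w|\le\rho_0\}$, and choose $x_J\in B'\cap J$ whenever this set is nonempty. The set $B'\cap J$ is convex, or is the difference of two nested convex sets. So \eqref{local} holds for it with $x=x_J$.

On the ball of radius $s(x_J)$ about $x_J$, the function $\Lambda^*$ varies by $O(1)$. By regularity, the right side of \eqref{local} is at most $C/\Delta$ times the integral of $(1+|w|)\,\mm(dw)$ over the part of $B$ in that ball. These balls have bounded overlap. Splitting the integral at $|w|=R:=3(r+2)$ and using \eqref{star}, we get
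\[
|\PP(W\in B')-\mm(B')|\le\frac C\Delta\int_{B\cap\{|w|\le2\rho_0\}}(1+|w|)\,\mm(dw)\le\frac C\Delta\big((1+R)\,\mm(B)+\omega\big).
\]
This proves \eqref{ld}.

\emph{Step 4: the other two formulas.} Put $f(w)=\Lambda^*(w)-|w|^2/2$. By \eqref{star}, $|f(w)|\le C(1+|w|^3)/\Delta$ for $|w|\le\rho_0$. On $|w|\le R$, the densities of $\mm$ and $\gamma$ therefore agree up to a factor $\exp O((1+r^3)/\Delta)$. On $R<|w|\le\rho_0$, their difference is at most $C\Delta^{-1}(1+|w|^3)e^{-4|w|^2/9}$, whose integral is $O(\omega/\Delta)$. Thus \eqref{gauss} follows from \eqref{ld}.

Finally, let $q=1$. For $0\le u\le\rho_0-r$, \eqref{star} gives
\[
|f(r+u)-f(r)|\le\min\big(Cu(1+r+u)^2/\Delta,\ u(r+u)/9\big).
\]
Replacing $f(w)$ by $f(r)$ in $\int_r^{\rho_0}e^{-w^2/2-f(w)}dw$ thus changes the integral by at most
\[
C\Delta^{-1}e^{-\Lambda^*(r)}\int_0^\infty u(1+r+u)^2e^{-ru/2-u^2/4}\,du\le C\Delta^{-1}e^{-\Lambda^*(r)}.
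\]
The main term $e^{-f(r)}(1-\Phi(r))$ is of order $e^{-\Lambda^*(r)}/(1+r)$, and the range $w>\rho_0$ is negligible as in Step 1. This proves \eqref{one}.
\end{proof}

Truncation recovers the theorem of \cite{WSY} under weaker moment assumptions. Qualitative statements of this kind go back to \cite{dJ}; we include this one to show that the earlier theorem follows from ours.

\begin{corollary}\label{clt}
Let $(x_i,y_i)$ be i.i.d.\ and centered, with $\E|\xi_1|^2<\infty$ and $\E|\bar x_{l1}y_{l1}|^2<\infty$ for all $l$. Suppose that $\|A_j\|_F^2=O(n)$ and $\|A_j\|=o(\sqrt n)$. If $\Cov U$ converges, then $U$ converges weakly to the centered Gaussian law with the limiting covariance.
\end{corollary}

\begin{proof}
Replace $\xi_i$ by $\xi_i\mathbf 1\{|\xi_i|\le N\}$ minus its mean. As $N\to\infty$, the new versions of $x_1$, $y_1$ and $\bar x_{l1}y_{l1}$ converge to the old ones in $L^2$. The centered terms of \eqref{forms} that belong to different index sets $\{u,v\}$ are orthogonal. Since $\|A_j\|_F^2=O(n)$, the new vector $U_N$ tends to $U$ in $L^2$, uniformly in $n$. For fixed $N$ and $t$, \eqref{lap} gives $\E e^{it^TU_N}-e^{-\Var(t^TU_N)/2}\to0$ as $n\to\infty$. Now let $N\to\infty$.
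\end{proof}

The next proposition shows that the zero-free radius in \eqref{lapW} is optimal, and that (A3) cannot be dropped from the full-range statement.

\begin{proposition}\label{ex}
There are real examples with $k=K=q=1$, $X=Y$ and $\Delta\asymp\sqrt n$, satisfying (A1) and (A2) with a fixed $b$, that have the following properties.
\begin{itemize}
\item[(i)] In the first, the $x_i$ are i.i.d.\ and bounded, and $\E e^{zW}$ has a zero with $|z|=O(n^{1/4})$.
\item[(ii)] For each $\alpha\in(1/3,1/2)$ there is one in which $\PP(W>r)/\mm((r,\infty))\to0$ for some $r\sim n^\alpha$.
\end{itemize}
\end{proposition}

In (i), the cumulants cannot satisfy $|\Lambda^{(j)}(0)|\le j!\,(C/\sqrt n)^{j-2}$ for all $j\ge3$, although \eqref{ld} holds up to $c\sqrt n$. Without (A3), we leave the range between $n^{1/4}$ and $n^{1/3}$ open.

\section{An application in spiked population models}\label{appl}

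\subsection{Notation}
As in \cite{BY,WSY}, partition the real data matrix, divided by $\sqrt n$, into two independent blocks. The block $X_1=n^{-1/2}(x_1,\dots,x_n)$ has i.i.d.\ centered columns $x_i\in\R^M$, whose covariance $\Sigma$ has largest eigenvalue $a_1$. The noise block $X_2$ is $p\times n$, and may have any law. Let $l_1$ be the largest eigenvalue of the sample covariance matrix. For $\lambda>\|X_2\|^2$, put
\[
A=(\lambda I_n-X_2^TX_2)^{-1},\qquad\bar a=\frac{\tr A}n,\qquad R_n=\sqrt n\,(X_1AX_1^T-\bar a\Sigma),\qquad t=\sqrt n\,(1-a_1\bar a)_+.
\]
Given $X_2$, let $W$ be the standardized vector of the entries of $R_n$ on and above the diagonal, and let $\mm$ be the associated measure. Let $B_\lambda$ be the set of values of $W$ for which $R_n\not\preceq\sqrt n\,(I_M-\bar a\Sigma)$.

\subsection{Main result}
\begin{theorem}\label{spike}
Suppose that the $x_i$ satisfy (A1), and that $\Var(x_1^TSx_1)\ge\|S\|_F^2/b$ for all real symmetric $S$. Let $\rho=\sqrt n$ if the $x_i$ satisfy (A3), and $\rho=n^{1/4}$ otherwise. For $n\ge C$, on the event that $\|X_2\|^2+1/b\le\lambda\le b$ and $t\le c\rho$,
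\[
\PP(l_1>\lambda\mid X_2)=\mm(B_\lambda)\Big(1+O\Big(\frac{1+t}{\sqrt n}\Big)\Big)=\gamma(B_\lambda)\exp O\Big(\frac{1+t^3}{\sqrt n}\Big).
\]
The constants depend only on $M$ and $b$.
\end{theorem}

\begin{remark}
The spikes may have any multiplicities and need not be separated from one another. The statement is conditional on the noise block.
\end{remark}

\section{Proofs of Theorem \ref{laplace}, Propositions \ref{tilt} and \ref{ex}, and Theorem \ref{spike}}\label{proofs}

\subsection{Proof of Theorem \ref{laplace}}\label{s41}

By scaling we may take $b=1$, so that constants depend only on $d$. Write $H_{ij}$ for the $d\times d$ blocks of $H$. By Lemma \ref{order}, we may relabel the $\xi_i$ so that the strictly lower block-triangular part $L$ of $H$ satisfies $\|L\|\le C\eps$. Let $r_i$ be the Frobenius norm of the $i$th block row of $H$. Then $r_i\le\sqrt d\,\eps$ and $\sum r_i^2=\sigma^2$. Put
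\[
\Sigma_i=\Cov\xi_i,\qquad D_i(x)=\tfrac12(x^TH_{ii}x-\tr H_{ii}\Sigma_i),\qquad v_i=\E\xi_iD_i(\xi_i),\qquad\beta(x)=\ell+Lx.
\]
Let $\Sigma$ be block diagonal with blocks $\Sigma_i$, and let $v=(v_i)$, so that $|v|\le C\sigma$. Then $F=\sum_i\{D_i(\xi_i)+\xi_i^T\beta_i(\xi)\}$, where $\beta_i(x)$ depends only on $x_1,\dots,x_{i-1}$. By orthogonality,
\begin{equation}\label{var}
\E F^2=\sum_i\E D_i(\xi_i)^2+\sum_{j<i}\tr(H_{ij}^T\Sigma_iH_{ij}\Sigma_j)+2v^T\ell+\ell^T\Sigma\ell.
\end{equation}

\emph{Step 1: one observation.} Fix a small constant $\delta\le1/4$ such that $|\E e^{u^T\xi_i+D_i(\xi_i)}-1|\le1/2$ whenever $u\in\C^d$, $|u|<2\delta$ and $\|H_{ii}\|<2\delta$. Let $\psi_i(u)$ be the principal logarithm of this expectation. It is bounded and holomorphic in $(u,H_{ii})$. For $|u|\le\delta$ and $\eps\le\delta$, Cauchy's estimates give
\begin{equation}\label{psi}
\begin{gathered}
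\psi_i(u)=\tfrac12\E D_i(\xi_i)^2+v_i^Tu+\tfrac12u^T\Sigma_iu+O(|u|^3+r_i^3),\\
|\nabla\psi_i(u)|+\|\nabla^2\psi_i(u)-\Sigma_i\|\le C(|u|+r_i).
\end{gathered}
\end{equation}
Apply Lemma \ref{pos} to the weight $w_u(x)=e^{u^Tx+D_i(x)-\psi_i(u)}$, with a large constant $s$ to be fixed shortly. It gives a probability density $p_i(\cdot,u)$ with respect to the complex Gaussian measure $\gamma_{2s}$, with $1/2\le p_i\le2$, such that
\begin{equation}\label{rep}
\E\big[f(\xi_i)e^{u^T\xi_i+D_i(\xi_i)}\big]=e^{\psi_i(u)}\int f(z)\,p_i(z,u)\,\gamma_{2s}(dz)
\end{equation}
for $|u|\le\delta$ and all entire $f$ with $|f(z)|=O(e^{|z|^2/(8s)})$.

\emph{Step 2: a log-concave measure on $\C^{nd}$.} Let $\chi(u)$ be $u$ times a fixed smooth cutoff with values in $[0,1]$, equal to $1$ for $|u|\le\delta/2$ and to $0$ for $|u|\ge\delta$. For $\zeta\in\C^{nd}$, write $\beta_i=\beta_i(\zeta)$ and $\hat\beta_i=\chi(\beta_i)$. Define
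\[
\pi(d\zeta)=\prod_{i=1}^np_i(\zeta_i,\hat\beta_i)\,\gamma_{2s}(d\zeta_i).
\]
This is a probability measure, and its $i$th factor is the law of $\zeta_i$ given $\mathcal F_{i-1}=\sigma(\zeta_1,\dots,\zeta_{i-1})$.

By Lemma \ref{pos}(ii), the second derivative of $\sum_i\log p_i(\zeta_i,\hat\beta_i)$ in a direction $y$ is at most $Cs^{-1/2}(|y|^2/s+|Ly|^2)$ in absolute value, with $C$ independent of $s$. The Gaussian potential $|\zeta|^2/(2s)$ has second derivative $|y|^2/s$. Fix $s$ large, and then take $c$ so small that $\|L\|^2\le1/s$. The potential of $\pi$ then has real Hessian at least $I/(2s)$, so Lemma \ref{conc} applies with $\varkappa=2s$.

We claim that
\begin{equation}\label{ident}
\E e^F=\E_\pi e^{\Psi+R},\qquad\Psi=\sum_i\psi_i(\hat\beta_i),\qquad R=\sum_i(\beta_i-\hat\beta_i)^T\zeta_i.
\end{equation}
To see this, put
\[
\Phi_i(z_1,\dots,z_i)=\E\exp\sum_{j>i}\big\{D_j(\xi_j)+\xi_j^T\beta_j(z_1,\dots,z_i,\xi_{i+1},\dots,\xi_n)\big\}.
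\]
Then $\Phi_0=\E e^F$ and $\Phi_n=1$. Each $\Phi_i$ is entire and bounded by $C_{n,\ell}\,e^{C\eps|z|^2}$. Apply \eqref{rep} with $u=\hat\beta_i$ and $f(z)=e^{(\beta_i-\hat\beta_i)^Tz}\Phi_i(\zeta_1,\dots,\zeta_{i-1},z)$. This gives
\[
\Phi_{i-1}(\zeta_1,\dots,\zeta_{i-1})=\E_\pi\big[e^{\psi_i(\hat\beta_i)+(\beta_i-\hat\beta_i)^T\zeta_i}\,\Phi_i(\zeta_1,\dots,\zeta_i)\mid\mathcal F_{i-1}\big].
\]
Iteration proves \eqref{ident}. All integrals converge absolutely, because $\pi\le2^n\gamma_{2s}^{\otimes n}$ and $\eps$ is small.

\emph{Step 3: moments under $\pi$.} Put $m_i=\E_\pi[\zeta_i\mid\mathcal F_{i-1}]$ and $\eta_i=\zeta_i-m_i$. Taking polynomials $f$ in \eqref{rep} gives
\[
m_i=\nabla\psi_i(\hat\beta_i),\qquad\E_\pi[\eta_i\eta_i^T\mid\mathcal F_{i-1}]=\nabla^2\psi_i(\hat\beta_i).
\]
Also $\E_\pi|\eta_i|^2\le C$. The $\eta_i$ are martingale differences, so $\E_\pi|L\eta|^2\le C\sigma^2$. By \eqref{psi}, $|m|\le C(|\beta|+\sigma)$. Insert these bounds in $\beta=\ell+L\eta+Lm$ and absorb the term $C\eps^2\E_\pi|\beta|^2$. With $\tau^2=\eps^2\sigma^2+|\ell|^2$, we get
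\begin{equation}\label{mom}
\E_\pi|\beta|^2+\E_\pi|m|^2\le C(\sigma^2+|\ell|^2),\qquad|\E_\pi\beta|^2\le\E_\pi|\ell+Lm|^2\le C\tau^2.
\end{equation}
Since $\beta_i$ is an $r_i$-Lipschitz function of $\zeta$, Lemma \ref{conc} gives
\begin{equation}\label{mom2}
\E_\pi|\beta_i-\E_\pi\beta_i|^j\le Cr_i^j\qquad(j=3,4).
\end{equation}

\emph{Step 4: the mean of $\Psi$.} Let $e_*=\eps\sigma^2+|\ell|^2$. For every $u\in\C^d$, the expansion in \eqref{psi} holds for $\psi_i(\chi(u))$ with error $O(r_i^3+\min(|u|^2,|u|^3))$. According as $|\beta_i|\le2|\E_\pi\beta_i|$ or not, we have
\[
\min(|\beta_i|^2,|\beta_i|^3)\le4|\E_\pi\beta_i|^2+8|\beta_i-\E_\pi\beta_i|^3.
\]
Hence, by \eqref{mom} and \eqref{mom2},
\[
\E_\pi\Psi=\tfrac12\sum_i\E D_i(\xi_i)^2+v^T\E_\pi\beta+\tfrac12\E_\pi\beta^T\Sigma\beta+O(e_*).
\]
Here $v^T\E_\pi\beta-v^T\ell=v^TL\,\E_\pi m=O(\eps\sigma(\sigma+|\ell|))=O(e_*)$.

In the quadratic term, write $\beta=L\eta+(\ell+Lm)$. We have $\E_\pi(L\eta)^T\Sigma\ell=0$. By \eqref{mom}, the other terms that contain $\ell+Lm$ are $O(e_*)$. Finally,
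\[
\E_\pi(L\eta)^T\Sigma L\eta=\sum_{j<i}\tr\big(H_{ij}^T\Sigma_iH_{ij}\,\E_\pi\nabla^2\psi_j(\hat\beta_j)\big).
\]
Replacing $\nabla^2\psi_j(\hat\beta_j)$ by $\Sigma_j$ costs at most $C\sum_jr_j^2\,\E_\pi(|\beta_j|+r_j)\le C\eps\sigma(\sigma+|\ell|)$. Comparison with \eqref{var} yields
\begin{equation}\label{mean}
\alpha:=\E_\pi\Psi-\tfrac12\E F^2=O(e_*).
\end{equation}

\emph{Step 5: fluctuations.} Write $\Psi-\E_\pi\Psi=\Psi_1+i\Psi_2$ with $\Psi_1,\Psi_2$ real. By \eqref{psi}, $|\nabla\Psi_j|\le C\eps(|\beta|+\sigma)$. The function $|\beta|$ is $C\eps$-Lipschitz. Lemma \ref{conc} and \eqref{mom} therefore give
\begin{equation}\label{fl1}
\E_\pi e^{\pm3\Psi_j}\le e^{C\eps^2\sigma^2}\,\E_\pi e^{C\eps^2|\beta|^2}\le e^{C\tau^2}.
\end{equation}

To treat $R$, put $t_i=|\beta_i-\hat\beta_i|$ and $y_i=(|\beta_i|-\delta/4)_+$. Both are $\mathcal F_{i-1}$-measurable, and $t_i\le|\beta_i|\mathbf 1\{|\beta_i|>\delta/2\}$. Since $p_i\le2$,
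\[
\E_\pi[e^{6t_i|\zeta_i|}\mid\mathcal F_{i-1}]\le e^{C(t_i+t_i^2)}\le e^{C_1y_i^2}.
\]
Thus $\E_\pi\exp(6|R|-C_1|y|^2)\le1$. The function $|y|$ is $C\eps$-Lipschitz. The same two cases as in Step 4 give $y_i^2\le C(|\E_\pi\beta_i|^2+|\beta_i-\E_\pi\beta_i|^4)$, so $\E_\pi|y|^2\le C\tau^2$. By Cauchy--Schwarz and Lemma \ref{conc},
\begin{equation}\label{fl2}
\E_\pi e^{3|R|}\le\big(\E_\pi e^{C_1|y|^2}\big)^{1/2}\le e^{C\tau^2}.
\end{equation}

Let $\Xi=\Psi_1+i\Psi_2+R$, $\alpha'=\E_\pi e^\Xi-1$ and $g(u)=e^u-1-u$. Then $|e^\Xi-1-\Xi|\le g(|\Xi|)$ and $\E_\pi\Xi=\E_\pi R$. On $[0,\infty)$ the function $g$ is convex and increasing, and $g(|u|)\le e^u+e^{-u}-2$. Therefore
\[
|\alpha'|\le\E_\pi|R|+\tfrac13\E_\pi\big[g(3|\Psi_1|)+g(3|\Psi_2|)+g(3|R|)\big]\le e^{C\tau^2}-1
\]
by \eqref{fl1} and \eqref{fl2}. Together with \eqref{ident} and \eqref{mean}, this proves the theorem. \qed

\subsection{Proof of Proposition \ref{tilt}}\label{s42}

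\emph{The case $\rho=\sqrt\Delta$.} By \eqref{lapW}, the function $\Lambda(z)-z^Tz/2$ extends holomorphically to a complex ball of radius $c\sqrt\Delta$. It vanishes to third order at $0$, and its real part is at most $C\sqrt\Delta$. By the Borel--Carath\'eodory and Cauchy inequalities, its third derivatives are $O(1/\Delta)$ on a smaller ball $|z|\le2a_0\sqrt\Delta$. This gives the bound on $\nabla^2\Lambda$. For $|\theta|,|t|\le a_0\sqrt\Delta$ it also gives
\[
\big|\log\phi_\theta(t)+|t|^2/2\big|\le C(|\theta|+|t|)|t|^2/\Delta\le|t|^2/4.
\]
For $|\theta|\le a_0\sqrt\Delta\le|t|\le a\Delta$, use \eqref{lapW} at $z=\theta+it$ together with $\Lambda(\theta)\ge|\theta|^2/2-C|\theta|^3/\Delta$. For small $a$, this yields
\[
|\phi_\theta(t)|\le e^{-|t|^2/2+C|t|^3/\Delta}\le e^{-|t|^2/4}.
\]
Integrating these two bounds proves \eqref{P}.

\medskip
\emph{The case $\rho=\Delta$.} We now assume (A3). Put $\eps=C_0(1+|\theta|)/\Delta$, with $C_0\ge1$ chosen so that $\|H(\theta)\|\le\eps$. Then $\eps\ge1/\Delta$. By the choice of $a$ and of the lower bound on $\Delta$, we can make $\eps$ as small as we wish.

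\emph{Step 1: a mixture of product measures.} Let $J=H(\theta)+2\eps I$, so that $\eps I\preceq J\preceq3\eps I$. Under $\PP_\theta$, put $h=J\xi+J^{1/2}Z$ with $Z$ an independent standard Gaussian vector. The law of $(\xi,h)$ is proportional to
\[
e^{-\frac12h^TJ^{-1}h}\,dh\ \prod_ie^{h_i^Tx_i-\eps|x_i|^2}\mu_i(dx_i).
\]
So the $\xi_i$ are independent given $h$, and their conditional laws are among those in (A3). The potential of the law of $h$ has Hessian at least $(1/(3\eps)-b)I\succeq I/(4\eps)$. Thus Lemma \ref{conc} applies to $h$ with $\varkappa=4\eps$.

Put $m_i=\E_\theta[\xi_i\mid h]$ and $\eta_i=\xi_i-m_i$. Integrating the covariance bound in (A3) twice gives $\E_\theta[e^{u^T\eta_i}\mid h]\le e^{b|u|^2/2}$. Hence the $\eta_i$ satisfy (A1) conditionally, with a constant that does not depend on $h$.

Differentiating a conditional cumulant in $h_i$ produces the next cumulant. It follows that $m_i$ is a $b$-Lipschitz function of $h_i$. It also follows that the conditional moments of $\eta_i$ of orders $2,3,4$ are bounded, with bounded first and second derivatives in $h_i$. At $h_i=0$, these moments differ from those of $\mu_i$ by $O(\eps)$.

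For a unit vector $u\in\R^{nd}$, Jensen's inequality, Cauchy--Schwarz, (A1) and \eqref{lapW} give
\[
|\theta|\,\E_\theta u^T\xi\le\tfrac12\log\E e^{2|\theta|u^T\xi}+\tfrac12\Lambda(2\theta)-\Lambda(\theta)\le C|\theta|^2.
\]
Since $\E_\theta m=\E_\theta\xi$ and $\E_\theta h=J\,\E_\theta\xi$, we obtain
\begin{equation}\label{bias}
|\E_\theta m|+|\E_\theta h|\le C\eps\Delta.
\end{equation}

\emph{Step 2: conditional mean and variance.} Fix a unit vector $u\in\R^q$, and let $G=H(u)$. The Frobenius norms $r_i$ of the block rows of $G$ satisfy $r_i\le C/\Delta$ and $\sum r_i^2\le C$. With $\ell=Gm$ and $\Sigma_i=\Cov_\theta(\xi_i\mid h)$, we have
\[
u^TW=\overline W+\ell^T\eta+\tfrac12\big(\eta^TG\eta-\E_\theta[\eta^TG\eta\mid h]\big),\qquad\overline W=\tfrac12m^TGm+\tfrac12\sum_i\tr G_{ii}\Sigma_i+\text{const}.
\]
By \eqref{var}, the conditional variance of $u^TW$ is $V=V_0+2v^T\ell+\ell^T\Sigma\ell$. Here $V_0=V_0(h)$ is the sum of the first two terms of \eqref{var} for the conditional laws. The vector $v_i=\frac12\E_\theta[\eta_i\,\eta_i^TG_{ii}\eta_i\mid h]$ has size $O(r_i)$ and is $Cr_i$-Lipschitz in $h_i$. We claim that
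\begin{equation}\label{three}
\E_\theta|\ell|^2+\Var_\theta\overline W+\E_\theta|V_0-1|+\E_\theta|V-1|\le C\eps.
\end{equation}

The Poincar\'e inequality for each coordinate of $Gm$, together with \eqref{bias}, gives $\E_\theta|\ell|^2\le|G\,\E_\theta m|^2+C\eps\|G\|_F^2\le C\eps$. Since $|\nabla\overline W|\le C(1+|\ell|)$, it also gives $\Var_\theta\overline W\le C\eps$.

Next, $V_0(0)=\Var(u^TW)+O(\eps)=1+O(\eps)$. The formula for $V_0$ shows that $|\nabla_{h_i}V_0|\le Cr_i^2$, so $|\nabla V_0|\le C/\Delta$ everywhere. It also shows that
\[
|V_0(h)-V_0(0)-\nabla V_0(0)^Th|\le C\sum_ir_i^2|h_i|^2.
\]
By \eqref{bias} and the Poincar\'e inequality,
\[
\E_\theta|\nabla V_0(0)^Th|\le C\Delta^{-1}(\eps\Delta+\sqrt\eps)\le C\eps,\qquad\sum_ir_i^2\,\E_\theta|h_i|^2\le C\Delta^{-2}(\eps\Delta)^2+C\eps\le C\eps.
\]
Hence $\E_\theta|V_0-1|\le C\eps$.

Finally, write $\bar v=\E_\theta v$ and
\[
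v^T\ell=\bar v^TG\,\E_\theta m+\bar v^TG(m-\E_\theta m)+(v-\bar v)^T\ell.
\]
We have $|\bar v|\le C$ and $\E_\theta|v-\bar v|^2\le C\eps$. So the three terms have $L^1$ norms at most $C\eps$, $C\sqrt\eps/\Delta$ and $C\eps$. This proves \eqref{three}. In particular,
\[
u^T\nabla^2\Lambda(\theta)u=\E_\theta V+\Var_\theta\overline W=1+O(\eps),
\]
which is the first bound in \eqref{P}.

\emph{Step 3: the characteristic function.} Let $\mathcal G=\{V_0\ge7/8,\ |\ell|\le c_1\}$ for a small constant $c_1$. On $\mathcal G$ we have $V\ge V_0-C|\ell|\ge3/4$. Both $V_0$ and $|\ell|$ are $C/\Delta$-Lipschitz in $h$. For small $\eps$, \eqref{three} and Lemma \ref{conc} therefore give $\PP_\theta(\mathcal G^c)\le Ce^{-c\Delta^2}$.

Let $0\le\tau\le a\Delta$. Apply \eqref{lap} conditionally on $h$, with the matrix $i\tau G$ and the vector $i\tau\ell$. If $a$ and $c_1$ are small, then on $\mathcal G$
\begin{align*}
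\big|\E_\theta[e^{i\tau(u^TW-\overline W)}\mid h]-e^{-\tau^2/2}\big|&\le e^{-\tau^2V/2}\big(e^{C(\tau^3/\Delta+\tau^2|\ell|^2)}-1\big)+\big|e^{-\tau^2V/2}-e^{-\tau^2/2}\big|\\
&\le C\big(\tau^3/\Delta+\tau^2|\ell|^2+\tau^2|V-1|\big)e^{-\tau^2/4}.
\end{align*}
Multiply the expression inside the modulus by $e^{i\tau(\overline W-\E_\theta\overline W)}$ and take expectations. The mean of this factor is $1+O(\eps\tau^2)$ by \eqref{three}. Using \eqref{three} once more, we obtain
\[
\big|\phi_\theta(\tau u)-e^{-\tau^2/2}\big|\le C\eps(\tau^2+\tau^3)e^{-\tau^2/4}+Ce^{-c\Delta^2},
\]
uniformly in $u$. Integration over $|t|\le a\Delta$ completes the proof. \qed

\subsection{Proof of Proposition \ref{ex}}

Let $N=n-1$. Let $x_2,\dots,x_n$ be i.i.d.\ with the centered law on the two roots of $x^2=1+x$; this law has variance one. Take $a_{ii}=1$ and $a_{1i}=a_{i1}=1/(2\sqrt N)$ for $i\ge2$, and let all other entries of $A_1$ vanish. Then $1\le\|A_1\|\le3/2$. Up to a factor tending to $1$, which we may ignore,
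\[
W=S\,(1+x_1/\sqrt N),\qquad S=N^{-1/2}(x_2+\dots+x_n).
\]
The cumulant generating function $\Lambda_S$ of $S$ satisfies $\Lambda_S''(z)=1+O(|z|/\sqrt N)$ for complex $|z|\le c\sqrt N$.

(i) Give $x_1$ the same law as $x_2$, and put $z=N^{1/4}u$. Locally uniformly in $u\in\C$,
\[
e^{-\Lambda_S(z)}\,\E e^{zW}=\E\exp\big\{\Lambda_S(z+zx_1/\sqrt N)-\Lambda_S(z)\big\}\longrightarrow\E e^{u^2x_1}.
\]
As a function of $u^2$, the limit is a positive combination of two distinct exponentials, so it has zeros. Hurwitz's theorem gives the claim.

(ii) Put $\theta=N^\alpha$, $L=\theta^2/(4\sqrt N)$ and $\delta=L/\sqrt N\to0$. Let $x_1=\pm L$ with probability $p_n$ each, and $x_1=0$ otherwise, where
\[
p_ne^{\Lambda_S(\theta+\delta\theta)}=(1-2p_n)e^{\Lambda_S(\theta)}.
\]
Then $\log p_n\sim-\theta^2\delta=-4L^2$, so (A1) holds. Under $\PP_\theta$, the values $x_1=0$ and $x_1=L$ are equally likely, and $x_1=-L$ has probability $o(1)$.

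Given $x_1=jL$, the mean of $W$ under $\PP_\theta$ is $w_j=(1+j\delta)\Lambda_S'(\theta+j\delta\theta)$. By Hoeffding's inequality, $W$ is uniformly sub-Gaussian about this mean. Put $D=\theta\delta=N^{3\alpha-1}/4$. Then $w_{\pm1}-w_0\sim\pm2D$, so $r:=\E_\theta W=w_0+(1+o(1))D\sim n^\alpha$. Consequently $\PP_\theta(|W-r|\le D/2)\le Ce^{-cD^2}$, and
\[
\PP(W>r)=e^{-\Lambda^*(r)}\,\E_\theta\big[e^{-\theta(W-r)};W>r\big]\le e^{-\Lambda^*(r)}\big(Ce^{-cD^2}+e^{-\theta D/2}\big).
\]
On the other hand, $\Lambda'(2\theta)\sim2\theta>r+1$, so $(\Lambda^*)'\le2\theta$ on $[r,r+1]$. Thus $\mm((r,\infty))\ge ce^{-\Lambda^*(r)}/\theta$, and the ratio tends to zero. \qed

\subsection{Proof of Theorem \ref{spike}}

Condition on $X_2$. The number $l_1$ is the largest eigenvalue of $X_1^TX_1+X_2^TX_2$. Hence $l_1\le\lambda$ if and only if $X_1^TX_1\preceq A^{-1}$, that is, $X_1AX_1^T\preceq I_M$. So $\{l_1>\lambda\}=\{W\in B_\lambda\}$, and $B_\lambda$ is the complement of a convex set.

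The entries of $R_n$ on and above the diagonal are forms \eqref{forms} with $k=1$ and $K=M(M+1)/2$. Each coordinate of $x_i$ occurs $M+1$ times in the corresponding $\xi_i$. Thus (A1), and (A3) when assumed, hold for $\xi_i$ with a new constant.

The eigenvalues of $A$ lie in $[1/b,b]$, so $\Delta\asymp\sqrt n$. For real symmetric $S$,
\[
\Var(\tr SR_n)\ge\frac1n\sum_iA_{ii}^2\,\Var(x_1^TSx_1)\ge b^{-3}\|S\|_F^2,
\]
which gives (A2). Let $u_1$ be a unit eigenvector of $\Sigma$ for $a_1$. For every $t'>t$ we have $t'u_1u_1^T\not\preceq\sqrt n\,(I_M-\bar a\Sigma)$. Hence $\dist(0,B_\lambda)\le Ct$, and Theorem \ref{thm} applies. \qed

\section{Appendix}

\begin{lemma}\label{conc}
Let $\pi$ be a probability measure on a Euclidean space with density $e^{-V}$, where $\nabla^2V\succeq I/\varkappa$. For locally Lipschitz integrable $f$,
\[
\Var f\le\varkappa\,\E|\nabla f|^2,\qquad\E e^{f-\E f}\le\E e^{\varkappa|\nabla f|^2}.
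\]
If $f$ is $a$-Lipschitz, then $\E e^{t(f-\E f)}\le e^{\varkappa a^2t^2}$ for all real $t$, and $\E e^{tf^2}\le e^{2t\E f^2}$ for $0\le t\le1/(8\varkappa a^2)$.
\end{lemma}

\begin{proof}
By \cite{BE}, $\pi$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(g^2)\le2\varkappa\,\E|\nabla g|^2$. This implies the Poincar\'e inequality and, by \cite[Theorem 2.1]{BG}, the second inequality. The third is a special case of the second. For the last, we may assume by truncation that $f$ is bounded. Then
\[
\E e^{tf^2}\le e^{t\E f^2}\,\E e^{4\varkappa t^2a^2f^2}\le e^{t\E f^2}\big(\E e^{tf^2}\big)^{1/2},
\]
and the claim follows.
\end{proof}

For Hermitian matrices and $d=1$, the next lemma is \cite[Theorem 3]{OZ}, where it is credited to Kashin. We repeat the argument for blocks.

\begin{lemma}\label{order}
Let $H$ be a complex matrix with $n\times n$ blocks of size $d\times d$. The block indices can be ordered so that the strictly lower block-triangular part $L$ satisfies $\|L\|\le C_d\|H\|$.
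\end{lemma}

\begin{proof}
Deleting the diagonal blocks at most doubles $\|H\|$, so assume that they vanish. We use the paving theorem of \cite{MSS}. It says that, for each $\delta>0$, the indices of a Hermitian matrix $T$ with zero diagonal can be split into a number of classes depending only on $\delta$, so that each class has a principal submatrix of norm at most $\delta\|T\|$.

Each of the $d^2$ positions within a block gives an $n\times n$ matrix with zero diagonal and norm at most $\|H\|$. Pave the Hermitian real and imaginary parts of these matrices with $\delta=1/(4d^2)$, and take the common refinement. We get at most $\nu=\nu(d)$ classes, each of whose principal block submatrices has norm at most $\|H\|/2$.

We show by induction on $n$ that $\|L\|\le2\nu\|H\|$ can be achieved. If $H\ne0$, each class is a proper subset. List the classes consecutively, and order each one by the induction hypothesis. The part of $L$ within the classes is block diagonal and has norm at most $\nu\|H\|$. The rest is a sum of at most $\nu$ submatrices of $H$, so it too has norm at most $\nu\|H\|$.
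\end{proof}

Let $\gamma_s$ be the measure on $\C^d$ with density $(\pi s)^{-d}e^{-|z|^2/s}$.

\begin{lemma}\label{pos}
Let $\xi$ be a random vector in $\R^d$ with $\E e^{|\xi|^2}\le2$. Let $w_u(x)$ be holomorphic in $u\in\C^d$ for $|u|<2\delta$, with $\E w_u(\xi)=1$ and $|w_u(x)|\le C_0e^{|x|^2/2}$. For each $s\ge8$ there is a smooth real function $p(z,u)$ such that, for $|u|\le\delta$:
\begin{itemize}
\item[(i)] $\E f(\xi)w_u(\xi)=\int f(z)p(z,u)\,\gamma_{2s}(dz)$ for all entire $f$ with $|f(z)|=O(e^{|z|^2/(8s)})$;
\item[(ii)] the function $(y,u)\mapsto p(\sqrt s\,y,u)-1$ and its real partial derivatives of orders one and two are bounded by $Cs^{-1/2}$, where $C$ depends only on $d,\delta,C_0$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\mathcal K(v,u)=\E[(e^{v^T\xi}-1)w_u(\xi)]$ is holomorphic in both variables, and $\mathcal K(0,u)=0$. Since $|v||\xi|\le|v|^2+|\xi|^2/4$, we have $|\mathcal K(v,u)|\le Ce^{|v|^2}$. Define
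\[
p(z,u)=1+2^{d+1}e^{-|z|^2/(2s)}\re\mathcal K(\bar z/s,u).
\]
Then $p\,\gamma_{2s}=\gamma_{2s}+(\mathcal K+\overline{\mathcal K})\gamma_s$, with $\mathcal K$ evaluated at $(\bar z/s,u)$.

Bargmann's formula \cite{Ba} states that $f(x)=\int f(z)e^{x^T\bar z/s}\gamma_s(dz)$. With Fubini's theorem, it gives $\int f\mathcal K\,d\gamma_s=\E f(\xi)w_u(\xi)-f(0)$. The function $\overline{\mathcal K(\bar z/s,u)}$ is entire in $z$ and vanishes at $0$. By the mean value property, $\int f\overline{\mathcal K}\,d\gamma_s=0$ and $\int f\,d\gamma_{2s}=f(0)$. This proves (i).

By Cauchy's estimates, the derivatives of $\mathcal K$ of order at most three are $O(e^{2|v|^2})$ for $|u|\le\delta$. Therefore $\mathcal K$ and its first two derivatives in $u$, which vanish at $v=0$, are $O(|v|e^{2|v|^2})$. Now
\[
p(\sqrt s\,y,u)-1=2^{d+1}e^{-|y|^2/2}\re\mathcal K(\bar y/\sqrt s,u).
\]
Each derivative of order at most two carries a factor $s^{-1/2}$, either from the chain rule or from $|v|=|y|/\sqrt s$. Since $2|y|^2/s\le|y|^2/4$, (ii) follows.
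\end{proof}

\begin{thebibliography}{99}
\bibitem{vB} B. von Bahr, Multi-dimensional integral limit theorems for large deviations, \emph{Ark. Mat.} 7 (1967), 89--99.
\bibitem{BY} Z. Bai and J. Yao, Central limit theorems for eigenvalues in a spiked population model, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44 (2008), 447--474.
\bibitem{BE} D. Bakry and M. \'Emery, Diffusions hypercontractives, \emph{S\'eminaire de Probabilit\'es XIX}, Springer, 1985, 177--206.
\bibitem{Ba} V. Bargmann, On a Hilbert space of analytic functions and an associated integral transform, Part I, \emph{Comm. Pure Appl. Math.} 14 (1961), 187--214.
\bibitem{BB} R. Bauerschmidt and T. Bodineau, A very simple proof of the LSI for high temperature spin systems, \emph{J. Funct. Anal.} 276 (2019), 2582--2588.
\bibitem{BDMM} B. B. Bhattacharya, S. Das, S. Mukherjee and S. Mukherjee, Fluctuations of quadratic chaos, arXiv:2203.02850.
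\bibitem{BG} S. G. Bobkov and F. G\"otze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, \emph{J. Funct. Anal.} 163 (1999), 1--28.
\bibitem{DE} L. H. Dicker and M. A. Erdogdu, Flexible results for quadratic forms with applications to variance components estimation, \emph{Ann. Statist.} 45 (2017), 386--414.
\bibitem{ES} R. Eldan and O. Shamir, Log concavity and concentration of Lipschitz functions on the Boolean hypercube, \emph{J. Funct. Anal.} 282 (2022).
\bibitem{FK} X. Fang and Y. Koike, From $p$-Wasserstein bounds to moderate deviations, \emph{Electron. J. Probab.} 28 (2023). Theorem numbers refer to arXiv:2205.13307.
\bibitem{GT} F. G\"otze and A. N. Tikhomirov, Asymptotic distribution of quadratic forms, \emph{Ann. Probab.} 27 (1999), 1072--1098.
\bibitem{HMP} R. Herry, D. Malicet and G. Poly, Limit distributions for polynomials with independent and identically distributed entries, arXiv:2412.06749.
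\bibitem{dJ} P. de Jong, A central limit theorem for generalized quadratic forms, \emph{Probab. Theory Related Fields} 75 (1987), 261--277.
\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem, \emph{Ann. of Math.} 182 (2015), 327--350.
\bibitem{OZ} P. Oswald and W. Zhou, Random reordering in SOR-type methods, \emph{Numer. Math.} 135 (2017); arXiv:1510.04727.
\bibitem{Pe} V. V. Petrov, \emph{Sums of Independent Random Variables}, Springer, 1975.
\bibitem{PS} N. Privault and G. Serafin, Berry--Esseen bounds for functionals of independent random variables, \emph{Electron. J. Probab.} 27 (2022).
\bibitem{Sa} L. L. Salcedo, Representation of complex probabilities, \emph{J. Math. Phys.} 38 (1997), 1710--1722.
\bibitem{SS} L. Saulis and V. A. Statulevi\v cius, \emph{Limit Theorems for Large Deviations}, Kluwer, 1991.
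\bibitem{St} C. Stone, On local and ratio limit theorems, \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol. II, Part 2 (1967), 217--224.
\bibitem{WSY} Q. Wang, Z. Su and J. Yao, Joint CLT for several random sesquilinear forms with applications to large-dimensional spiked population models, \emph{Electron. J. Probab.} 19 (2014), no. 103, 1--28.
\bibitem{We} D. Weingarten, Complex probabilities on $\R^N$ as real probabilities on $\C^N$ and an application to path integrals, \emph{Phys. Rev. Lett.} 89 (2002), 240201.
\end{thebibliography}

\end{document}
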